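# Belief Propagation for tensor networks and quantum states on graph covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief Propagation (BP), or equivalently the simple update, assigns reduced density matrices to a PEPS on a graph with loops. These matrices need not come from any state on that graph. We show that they describe states on its covers. For every quasi-canonical PEPS, a constant-depth circuit outputs a cover together with a state whose averaged two-site density matrices approximate the BP ones. The same matrices are realized on almost every large cover, up to an error $\sqrt{2I_R}$. Here $I_R$ is the mutual information that BP predicts between the bonds at distance $R$ on the two sides of an edge. This turns any simple-update energy into a rigorous upper bound on the ground energy of a random regular graph or cover, with an explicit correction. Conversely, every injective PEPS on a large random cover is locally a mixture of approximate BP fixed points. If BP also forgets its initial messages, its density matrices and the Bethe free energy are asymptotically exact on these covers.

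## I. Introduction

Graphical models and tensor networks are both easy to handle on trees and hard to handle in the presence of loops. The Bethe-Peierls approximation uses the tree formulas in either case. Alkabetz and Arad [1] brought this approximation to PEPS through the Belief Propagation (BP) algorithm. They proved that the quasi-canonical form of the simple update is a BP fixed point with the same reduced density matrices (RDMs). BP is now a standard tensor-network tool [2], and it performs well numerically on random regular graphs [3].

Their equivalence identifies the approximation, but does not say what its output describes. The BP energy is not the expectation value of any known state, and it can lie below the ground energy. It is also unclear when the BP RDMs are close to those of the PEPS, even on a graph with no short loops.

The strongest guarantees we know of come from cluster expansions, which require loop weights to decay quickly [4]. Midha *et al.* [5] verified this for nearly isometric tensors. Suppose that the degree is $\Delta$, the bond dimension is $D$, and all squared singular values lie in $[1-\varepsilon,1]$. They prove that BP converges for $\varepsilon<1/(2\Delta-1)$, and that the expansion converges below a smaller threshold $O(\min\{1/D,(D/\Delta)^{\Delta/2}\})$. These results hold on every graph of bounded degree, but they are perturbative.

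For classical models there is a non-perturbative theory:

- BP marginals are realized on graph covers [6]. (See [7] for work on the average PEPS norm over covers.)
- Through "quiet planting" they can be transferred to typical random graphs [8, 9].
- Gibbs measures on random graphs decompose into BP fixed points [10].

The proofs use the fact that a bond has a value. One builds a cover by pairing half-edges of equal value, and one isolates a region by fixing the values around it. A virtual bond of a PEPS allows neither step. Reading it destroys its coherence, and the environment of a region can entangle the legs on its boundary.

In this paper we prove quantum versions of all three statements. The first two (Sec. III) hold for every quasi-canonical PEPS, injective or not. Their main tool is a way of gluing virtual legs by weak measurements, in which the outcomes choose the graph. The third (Sec. IV) holds for every injective PEPS. All the results concern large covers, and none claims that BP is accurate on a fixed lattice.

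## II. BP, the simple update and graph covers

Let $G=(V,E)$ be a finite graph of degree at most $\Delta$. Loops and parallel edges are allowed, so $G$ may be the unit cell of an infinite PEPS. A PEPS assigns to each vertex $a$ a map $T_a$ from its virtual legs, each a copy of $\mathbb C^D$, to its physical space. The state is $\bigotimes_aT_a$ applied to one vector $\sum_k|kk\rangle$ on every edge. We write $N_a=T_a^\dagger T_a$.

A message $m_{a\to b}$ is a density matrix on the leg through which the oriented edge $a\to b$ enters $b$. The BP update is

$$
\mathsf B_{a\to b}(m)\propto\Big(\mathrm{Tr}'\Big[N_a\bigotimes_{c\neq b}m_{c\to a}\Big]\Big)^{T}. \tag{1}
$$

The product and the partial trace $\mathrm{Tr}'$ run over the other legs of $a$, and the result is normalized to trace one. The BP RDM of a subtree is obtained by feeding the incoming messages into its tensors.

**Quasi-canonical form.** The simple update places a positive diagonal weight $\lambda_e$ on each edge, with $\mathrm{Tr}\lambda_e^2=1$. Zero weights are discarded. Absorb all adjacent weights into the tensor at $a$, and view the result as a vector $|\chi_a\rangle$ on the physical site and the legs. The PEPS is *quasi-canonical* if the marginal of $|\chi_a\rangle$ on each leg $e$ is $\lambda_e^2$. Such a form gives a BP fixed point with the same RDMs [1]. Every fixed point with invertible messages gives such a form [11].

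Contracting an edge now means applying $\langle\Phi_e|$, where

$$
|\Phi_e\rangle=\sum_k\lambda_{e,k}^{-1}|kk\rangle,\qquad Q_e=|\Phi_e\rangle\langle\Phi_e|,\qquad \mathrm{Tr}_2\big[Q_e(1\otimes\lambda_e^2)\big]=1. \tag{2}
$$

A *patch* is a finite subtree of the universal covering tree of $G$. Contracting the edges of a patch $A$ gives a vector $|\chi_A\rangle$ on its physical sites and its remaining legs. By Eq. (2), attaching a vertex to a leg acts on that leg as an isometry. Hence $|\chi_A\rangle$ is a unit vector, and enlarging $A$ does not change the marginal on the untouched systems. The BP RDM $\rho^{\rm BP}_e$ is the physical marginal when $A$ is the single edge $e$.

**Covers.** Orient every edge of $G$. Given permutations $\sigma=(\sigma_e)$ of $\{1,\dots,M\}$, the $M$-cover $G_\sigma$ has vertices $(a,i)$. For each $e=(a,b)$ it joins $(a,i)$ to $(b,\sigma_e(i))$. The vertices with a given $i$ form a *layer*.

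In a *random cover* the $\sigma_e$ are independent and uniform, and we call this law $U$. For example, if $G$ consists of two vertices joined by $z$ edges, we get a random bipartite $z$-regular graph. If $G$ is the one-site unit cell of the square lattice, we get the permutation model of a random 4-regular graph.

We use two standard facts about random covers. The expected number of cycles of any fixed length is bounded in $M$. A given lift of a patch with $k$ vertices overlaps itself with probability $O(k^2/M)$.

## III. From BP fixed points to quantum states

Fix a quasi-canonical PEPS on $G$. For a state $\rho$ of the physical sites of $G_\sigma$, define

$$
\bar\rho_e=\frac1M\sum_{(u,v)\text{ over }e}\rho_{uv},\qquad 
\mathrm{err}(\rho)=\frac1{2|E|}\sum_{e\in E}\|\bar\rho_e-\rho_e^{\rm BP}\|_1 .
$$

Two-site terms $0\le h_e\le J$ lift to a Hamiltonian on $G_\sigma$. Loops of $G_\sigma$ are omitted from both the Hamiltonian and $\bar\rho_e$. Let $e_0(\sigma)$ be the ground energy divided by $M|E|$, and let $e_{\rm BP}=|E|^{-1}\sum_e\mathrm{Tr}\,h_e\rho_e^{\rm BP}$. Every state $\rho$ then gives

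$$
e_0(\sigma)\le e_{\rm BP}+J\,\mathrm{err}(\rho).
$$

**Theorem III.1.** *For every quasi-canonical PEPS, every $\epsilon>0$, every $g$, and all large enough $M$, there is an $M$-cover of girth at least $g$ that carries a state with $\mathrm{err}\le\epsilon$. In particular, $e_{\rm BP}$ is at least the infimum of $e_0$ over covers of girth at least $g$.*

*Moreover, a randomized circuit of depth independent of $M$, acting on $M$ copies of each $|\chi_a\rangle$, outputs an $M$-cover and a state on it with $\mathbb E\,\mathrm{err}\le\epsilon$. The circuit uses no postselection.*

This cover may be atypical. To pass to typical covers we need one more quantity. For $R\ge1$, take the patch of all vertices at distance less than $R$ from the endpoints of a lift of $e$. Its remaining legs form two sets $\partial^-$ and $\partial^+$, one on each side of $e$. In the state $|\chi\rangle$ of this patch, let

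$$
I_R(e)=S(\partial^-)+S(\partial^+)-S(\partial^-\partial^+),\qquad I_R=\frac1{|E|}\sum_eI_R(e), \tag{3}
$$

where $S$ is the von Neumann entropy in natural units.

By data processing, $I_R(e)$ is non-increasing in $R$ and is at most $2S(\lambda_e^2)$. It measures how much of the correlation across $e$ is still held by virtual bonds at distance $R$.

**Theorem III.2.** *For every quasi-canonical PEPS, every $R\ge1$ and every $\epsilon>0$, a random $M$-cover carries a state with*

$$
\mathrm{err}\le\sqrt{2I_R}+\epsilon ,
$$

*except with probability exponentially small in $M$. On the same event, for all terms $0\le h_e\le J$,*

$$
e_0(\sigma)\le e_{\rm BP}+J\sqrt{2I_R}+J\epsilon. \tag{4}
$$

The constant does not depend on the degree, the dimensions or the weights, and $I_R$ is computed on a finite tree. If $I_R\to0$, the simple-update energy itself is asymptotically a variational bound. This covers finite-depth circuits, for which $I_R$ vanishes beyond the light cone. It also covers classical Markov chains on trees throughout their non-reconstruction regime.

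Some correction term is necessary. On the complete graph $K_4$, take GHZ tensors with a spin flip on every bond. BP then reports that all neighbors are antiparallel, and $I_R=\ln2$. A random cover has $2^{4M}$ spin configurations, and each is nearly antiparallel with probability at most about $2^{-6M}$. So the BP RDMs are realized on some covers, but not on typical ones.

### The gluing circuit

Start with one copy of $|\chi_a\rangle$ at each vertex $(a,i)$. Add to the space of every leg an extra level $|\!\perp\rangle$. A leg in this level is *used*, and otherwise it is *free*. An *attempt* on two legs at opposite ends of $e$ is the measurement with Kraus operators

$$
\sqrt\gamma\,|\!\perp\perp\rangle\langle\Phi_e|\quad(\text{success}),\qquad \sqrt{1-\gamma Q_e}\quad(\text{failure}), \tag{5}
$$

where $\gamma$ is small. If either leg is used, the attempt fails and does nothing.

The circuit has $K$ rounds. In each round, for every $e$, we pair the $M$ legs at one end of $e$ with the $M$ legs at the other end by a fresh uniform matching. We then perform an attempt on every pair. Each success becomes an edge.

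At the end, the legs that are still free are paired at random, with no quantum operation. This completes a cover, whose law we call $P$. The output state is the state of the physical sites given all the outcomes.

As in port-based teleportation [12], the outcome names a partner and no correction is applied. The circuit works because of Eq. (2): to first order in $\gamma$, a failed attempt with a partner in the state $\lambda_e^2$ leaves a leg undisturbed.

Let $s=\gamma K$ and $q_t=1/(1+\gamma t)$. In this section and in Appendix A, constants $C$ may depend on the PEPS, $s$ and $R$, but not on $\gamma$ or $M$. A term $o(1)$ vanishes when $M\to\infty$ and then $\gamma\to0$, with $s$ fixed.

The *attempt graph* has one edge for every attempt. The *past* of a leg after $t$ rounds consists of its first $t$ attempts and, recursively, all earlier attempts on the legs involved.

**Lemma III.3.** *Suppose that the attempt graph is a tree within distance $K$ of the vertex of a leg. Run the past of this leg after $t\le K$ rounds, keep the outcomes in which the leg stays free, and discard the other vertices involved. The resulting completely positive map $\Lambda_t$ on the leg satisfies $\|\Lambda_t-q_t\,\mathrm{id}\|_\diamond\le C\gamma$.*

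A success therefore acts almost exactly as a contraction of the original tensors. Summing over the rounds gives the next lemma.

**Lemma III.4.** *The expected fraction of legs left free is $1/(1+s)+o(1)$, and $\mathbb E\,\mathrm{err}\le 1/(1+s)+o(1)$.*

The last lemma bounds the relative entropy between the output cover and a uniform one.

**Lemma III.5.** *For every $R\ge1$, $\;S(P\|U)\le M|E|\,(I_R+o(1))$.*

The idea is to look at the two trees that have grown around a pair of free legs. Earlier outcomes can bias the next attempt only through a measurement of the distant legs of these trees. The bias is a likelihood ratio between the joined and the unjoined trees, and Eq. (3) bounds it. The three lemmas are proved in Appendix A.

*Proof of Theorem III.1.* The statement about the circuit is Lemma III.4 with $s$ large.

For the girth, call a cycle short if its length is less than $g$. A short cycle of the output either lies in the attempt graph or contains an edge added at the end. The attempt graph is a random cover of $G$ with each edge repeated $K$ times, so the first kind has bounded expected number. Each added edge lies on at most $\Delta^g$ short cycles. Thus, for any $\delta>0$ and suitable $s,\gamma$ and large $M$, some outcome has $\mathrm{err}\le\delta$ and at most $\delta M$ short cycles.

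Take an edge on a short cycle. Exchange its endpoint with that of another edge over the same $e$, chosen at distance greater than $g$ and on no short cycle. Such an edge exists when $\delta g<1/2$ and $M$ is large. The exchange removes a short cycle and creates none. It changes $\mathrm{err}$ by at most $2/(M|E|)$. After at most $\delta M$ exchanges the girth is at least $g$ and $\mathrm{err}\le3\delta$. ∎

*Proof of Theorem III.2.* We use the standard passage from relative entropy to concentration [13]. Let $f(\sigma)=M|E|\min_\rho\mathrm{err}(\rho)$. A transposition in one $\sigma_e$ replaces two edges, so it changes $f$ by at most 2.

Reveal the values $\sigma_e(i)$ one at a time. The completions of any two choices of the next value are paired by a transposition. Each martingale increment therefore ranges over an interval of length 2, and Hoeffding's lemma gives

$$
\ln\mathbb E_Ue^{\beta(f-\mathbb E_Uf)}\le\beta^2M|E|/2\qquad(\beta\in\mathbb R). \tag{6}
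$$

Apply the inequality $\mathbb E_PX\le S(P\|U)+\ln\mathbb E_Ue^X$ to $X=\beta(\mathbb E_Uf-f)$, and optimize over $\beta>0$. By Lemmas III.4 and III.5,

$$
\mathbb E_Uf\le\mathbb E_Pf+\sqrt{2M|E|\,S(P\|U)}\le M|E|\Big(\frac1{1+s}+\sqrt{2I_R}+o(1)\Big).
$$

Choose $s$ large, then $\gamma$ small, then $M$ large, so that the bracket is at most $\sqrt{2I_R}+\epsilon/2$. By Eq. (6), $f$ exceeds its mean by $\epsilon M|E|/2$ with probability at most $e^{-\epsilon^2M|E|/8}$. ∎

## IV. From PEPS to BP fixed points

The states of Sec. III are built from the tensors, but they are not the PEPS itself. We now study the PEPS $|\psi_\sigma\rangle$ obtained by placing $T_a$ at every vertex $(a,i)$ of a random cover.

We assume that the tensors are injective, and scale them so that $1\le N_a\le\kappa$. Any finite $\kappa$ is allowed. In this section and in Appendix B, constants depend only on $\Delta$, $D$, $\kappa$ and the size of the patch considered. They do not depend on the size of $G$.

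Let $B$ be a lift of a patch to $G_\sigma$. Its *environment* $\Gamma_B$ is the contraction of the rest of the network $\langle\psi_\sigma|\psi_\sigma\rangle$, normalized to trace one. It is a density matrix on the boundary legs of $B$.

Let $n=\lceil M^{2/3}\rceil$, and choose $\theta$ uniformly in $\{0,\dots,n-1\}$. Measure each physical site in the first $\theta$ layers, using the single-site measurement given in Appendix B. The resulting state is again a PEPS. In this PEPS, define $m_{u\to v}$ as the marginal of $\Gamma_{\{v\}}$ on the leg that faces $u$.

Below, edges and patches are lifted uniformly at random. Expectations are over the lift, $\sigma$, $\theta$ and the outcomes. A lift that overlaps itself or meets a measured layer is assigned the maximal error 2.

**Theorem IV.1.** *For every injective PEPS, the messages defined above satisfy*

$$
\mathbb E\|m_{u\to v}-\mathsf B_{u\to v}(m)\|_1\le CM^{-1/3},\qquad 
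\mathbb E\|\rho_B-\rho_B^{\rm BP}(m)\|_1\le CM^{-1/3}.
$$

*Here $u\to v$ is a random lift of any oriented edge, $B$ is a random lift of any patch, and $\rho_B$ is the exact RDM after the measurement.*

Averaging over the outcomes restores the original RDM on the unmeasured sites. So $|\psi_\sigma\rangle$ is locally a mixture of approximate BP fixed points on $G_\sigma$. No decay of correlations is assumed.

The theorem follows from the next lemma, which shows that the environment of a patch is almost unentangled.

**Lemma IV.2.** *After the measurement, the expected trace-norm distance between $\Gamma_B$ and the product of its single-leg marginals is at most $CM^{-1/3}$. Without the measurement, the expected distance from $\Gamma_B$ to the set of mixtures of product states is at most $CM^{-1/3}$.*

The proof has two steps. First, the measurement makes $B$ nearly independent of one further vertex $w$. This is the pinning argument of [9, 10], in the quantum form of Brandão and Harrow [14]. Second, we exchange a leg of $B$ with a leg of $w$. The same operator then factorizes across two different cuts, and so it factorizes across their common refinement.

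The mixture collapses to one point when BP forgets its initial messages. Let $m^*$ be a fixed point on $G$. Run $R$ parallel BP updates on the covering tree, starting from arbitrary messages. Let $\eta_R$ be the largest possible trace-norm distance between a resulting message and the corresponding message of $m^*$. The Bethe free energy is $-\ln Z_{\rm B}$, where

$$
Z_{\rm B}=\frac{\prod_aZ_a}{\prod_eZ_e},\qquad Z_a=\mathrm{Tr}\Big[N_a\bigotimes_cm^*_{c\to a}\Big],\qquad Z_e=\mathrm{Tr}\big[(m^*_{a\to b})^Tm^*_{b\to a}\big].
$$

**Theorem IV.3.** *For every injective PEPS, every fixed point $m^*$ and every $R\ge1$, the unmeasured state on a random cover satisfies*

$$
\mathbb E\|\rho_{uv}-\rho_e^{\rm BP}(m^*)\|_1\le C\eta_R+C_RM^{-1/3},
$$

$$
\frac1{|V|}\,\mathbb E\Big|\frac1M\ln\langle\psi_\sigma|\psi_\sigma\rangle-\ln Z_{\rm B}\Big|\le C\eta_R+C_RM^{-1/3}.
$$

*Here $(u,v)$ is a random lift of $e$, and only $C_R$ depends on $R$. In particular, if $\eta_R\to0$, both errors vanish as $M\to\infty$.*

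For classical marginals, the corresponding statement follows from the Markov property [15]. Here Lemma IV.2 takes its place, because $\eta_R$ tests only product boundary conditions. The condition $\eta_R\to0$ holds throughout the contraction regime $\varepsilon<1/(2\Delta-1)$ of [5], including the part where that work gives no accuracy guarantee. The proofs are in Appendix B.

## V. Discussion

Together, these results identify the systems that the simple update describes. A quasi-canonical PEPS describes a quantum state on a large cover of its unit cell, and on almost every large cover when $I_R\to0$. A simple-update calculation with a checkerboard cell on the square lattice thus gives, through Eq. (4), a rigorous bound for random bipartite 4-regular graphs.

The results also bear on the question of [1] about the role of entanglement when the graph has loops. Of the mutual information $2S(\lambda_e^2)$ across a bond, only the part that remains on distant virtual bonds can obstruct a realization on a typical cover.

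Several problems remain open. Theorem III.2 proves that a state exists on a given cover, but does not prepare it there. We do not know whether minimizing Eq. (4) over tensors, on $G$ or on its covers, reaches the true ground energy. We also do not know whether Theorems III.2 and IV.1 hold on every graph of large girth, or whether injectivity can be weakened in Sec. IV.

## Appendix A: Proofs of Lemmas III.3–III.5

Call an attempt *good* if the attempt graph is a tree within distance $R+K+1$ of it. For Lemma III.4 take $R=1$. At fixed $K$, the expected number of attempts that are not good is bounded in $M$. Attempts on disjoint pairs of legs commute, so any set of attempts that contains its own past can be performed first. We drop the index $e$ where possible.

### 1. Proof of Lemma III.3

In a tree, the partner met in round $t+1$ has a past that involves only new vertices. It is therefore independent of the leg. By induction on $t$, it is free with unnormalized state $\pi_t=\Lambda_t(\lambda^2)$, and it is used with probability $1-\mathrm{Tr}\,\pi_t$. Hence $\Lambda_0=\mathrm{id}$ and $\Lambda_{t+1}=\mathcal M_{\pi_t}\circ\Lambda_t$, where

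$$
\mathcal M_\pi(X)=(1-\mathrm{Tr}\,\pi)X+\mathrm{Tr}_2\Big[\sqrt{1-\gamma Q}\,(X\otimes\pi)\sqrt{1-\gamma Q}\Big].
$$

Let $a(\pi)=\mathrm{Tr}_2[Q(1\otimes\pi)]$. Expanding the square roots gives

$$
\Lambda_{t+1}(X)=\Lambda_t(X)-\frac\gamma2\big\{a(\Lambda_t(\lambda^2)),\Lambda_t(X)\big\}+O(\gamma^2).
$$

By Eq. (2), $a(\lambda^2)=1$. Since $q_{t+1}=q_t-\gamma q_t^2+O(\gamma^2)$, the maps $q_t\,\mathrm{id}$ satisfy the same recursion up to $O(\gamma^2)$.

All these maps have diamond norm at most one, and the quadratic term is Lipschitz on that ball. The errors $d_t=\|\Lambda_t-q_t\,\mathrm{id}\|_\diamond$ therefore obey $d_0=0$ and

$$
d_{t+1}\le(1+C\gamma)d_t+C\gamma^2 .
$$

For $\gamma t\le s$ this gives $d_t\le\gamma e^{Cs}$. ∎

### 2. Proof of Lemma III.4

Fix the matchings. Consider a good attempt between $u$ and $v$ in round $t+1$, and perform it and its past first. Once their outcomes are summed, the other attempts form a trace-preserving map that does not touch the physical sites. The unnormalized physical state of $u,v$ on the event of success is thus

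$$
\gamma\,\mathrm{Tr}_{\rm legs}\big[Q\,(\Lambda_t\otimes\Lambda_t)(\chi_u\otimes\chi_v)\big]=\gamma q_t^2\rho_e^{\rm BP}+O(\gamma^2),
$$

where $\chi=|\chi\rangle\langle\chi|$.

Let $\rho'_e$ be the part of $\bar\rho_e$ that comes from successful attempts. There are $M$ attempts over $e$ in each round, and $\sum_{t<K}\gamma q_t^2=s/(1+s)+O(\gamma)$. Given the matchings, the mean of $\rho_e'$ is therefore $\frac s{1+s}\rho_e^{\rm BP}$, up to an error of expected norm $o(1)$.

To control fluctuations, let $O$ be a two-site observable. Consider the operator

$$
X=\sum_{\text{attempts over }e}\mathbf 1[\text{success}]\,O_{uv}
$$

on the outcome records and the physical sites. Each term depends only on the initial states of vertices within distance $K$ of its attempt. The initial state is a product, so each term is correlated with a number of others that is bounded in $M$. Thus $\mathrm{Var}X=O(M)$ at fixed $K$.

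The quantity $M\,\mathrm{Tr}\,O\rho'_e$ is the conditional mean of $X$ given the outcomes, so its variance is no larger. Letting $O$ run over a basis gives

$$
\mathbb E\Big\|\rho_e'-\frac s{1+s}\rho_e^{\rm BP}\Big\|_1=o(1).
$$

Taking the trace gives the fraction of free legs. The remainder $\bar\rho_e-\rho'_e$ is positive, and its trace is at most the fraction of free legs over $e$. The triangle inequality gives the bound on $\mathrm{err}$. ∎

### 3. Proof of Lemma III.5

*Reduction to one attempt.* Compare the circuit with a classical process that draws the matchings and the final pairing in the same way. In this process, every attempt between two free legs succeeds independently with probability $\gamma$. Different edges of $G$ are independent, and the process is invariant under relabeling the legs at one end of an edge. Its output therefore has law $U$. By data processing, it suffices to bound the relative entropy between the two full records.

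Fix the matchings. Order the attempts by round, and arbitrarily within a round. Consider an attempt $f_0$ over $e$ in round $t+1$, and let $h$ be the history of earlier outcomes.

If one of its legs is used, both processes fail. Otherwise, let $\rho_h$ be the state of its two legs, normalized to have trace $\Pr(h)$. The circuit succeeds with probability $\gamma x$, where $x=\mathrm{Tr}\,Q\rho_h/\mathrm{Tr}\,\rho_h\in[0,\|Q\|]$. The relative entropy of this step is

$$
\gamma x\ln x+(1-\gamma x)\ln\frac{1-\gamma x}{1-\gamma}\le\gamma\varphi(x)+C\gamma^2,\qquad\varphi(x)=x\ln x-x+1\ge0.
$$

Define $F(\rho)=\mathrm{Tr}\rho\;\varphi(\mathrm{Tr}\,Q\rho/\mathrm{Tr}\rho)$. We will show that, uniformly over good attempts,

$$
\sum_hF(\rho_h)\le q_t^2I_R(e)+o(1), \tag{A1}
$$

where the sum is over histories that leave both legs free.

This implies the lemma by the chain rule. Indeed, $\sum_t\gamma q_t^2\le1+\gamma$, and each attempt that is not good contributes at most a constant.

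*Splitting by the shape of the cluster.* Given $h$, let $A(h)$ be the tree formed by $f_0$ and all paths of at most $R-1$ successful attempts that start at its endpoints. Each leg succeeds at most once. So $A(h)$ is a copy of a subtree of the patch in Eq. (3).

Fix a possible value $A$, viewed as a subtree of the attempt graph. Let $k$ be its number of edges other than $f_0$. The legs of its vertices are of three kinds:

- *Paired* legs lie on one of these $k$ edges.
- *Outer* legs correspond to legs in $\partial^-\cup\partial^+$.
- *Idle* legs are all the others, including the two legs of $f_0$.

The event $A(h)=A$ says that the $k$ attempts succeeded and that all idle legs are free just before $f_0$. It puts no condition on the outer legs.

For a paired leg $\ell$, let $t_\ell$ be the number of rounds before its edge in $A$. For an idle leg, let $t_\ell$ be the number of its attempts that precede $f_0$. Since $f_0$ is good, the pasts of these legs after $t_\ell$ rounds lead away from $A$ into disjoint sets of vertices. We perform these pasts first, then the $k$ attempts of $A$, and then all remaining attempts that precede $f_0$.

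*The pasts learn almost nothing about the legs.* On the event that $\ell$ stays free, its past acts as a completely positive map $\mathcal N_\ell$ from $\ell$ to $\ell\otimes Y_\ell$. Here $Y_\ell$ contains the outcome records and all systems of the other vertices in that past. Discarding $Y_\ell$ gives $\Lambda_{t_\ell}$.

Apply $\mathcal N_\ell$ to half of a maximally entangled state with projector $\Pi$, and call the result $\tau$. Lemma III.3 gives $\mathrm{Tr}\,\tau(1-\Pi)\le C\gamma$ and $\mathrm{Tr}\,\tau\Pi=q_{t_\ell}+O(\gamma)$. By the Cauchy-Schwarz inequality, $\|\tau-\Pi\tau\Pi\|_1\le C\sqrt\gamma$.

Since $\Pi$ has rank one, $\Pi\tau\Pi$ is proportional to $\Pi\otimes y_\ell$ for a state $y_\ell$. The diamond norm of a map is at most $D$ times the trace norm of its normalized Choi matrix. Hence

$$
\|\mathcal N_\ell-q_{t_\ell}\,\mathrm{id}\otimes y_\ell\|_\diamond\le C\sqrt\gamma ,
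$$

with $C$ independent of the dimension of $Y_\ell$.

The number of legs of $A$ is bounded independently of $\gamma$, and $q_{t_\ell}\ge1/(1+s)$. After the $k$ successes, the unnormalized state is therefore within $Cw_A\sqrt\gamma$ in trace norm of

$$
w_A\;\chi_{A^-}\otimes\chi_{A^+}\otimes y,\qquad w_A=\gamma^k\prod_{\ell\text{ paired or idle}}q_{t_\ell}. \tag{A2}
$$

Here $A^\pm$ are the two components of $A\setminus f_0$, and $y$ is a state of all other systems.

*The remaining attempts measure only the outer legs.* They do not involve idle legs, and the paired legs are in the fixed state $|\!\perp\rangle$. Treat $y$ as an ancilla. In the state (A2), the history is then the outcome of a POVM $\{E_h\}$ on the outer legs. Let $w_A\tilde\rho_h$ be the resulting operator on the legs of $f_0$. Then

$$
\mathrm{Tr}\,\tilde\rho_h=\mathrm{Tr}\,E_h(\chi_{A^-}\otimes\chi_{A^+}),\qquad \mathrm{Tr}\,Q\tilde\rho_h=\mathrm{Tr}\,E_h\chi_A .
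$$

Both are probability distributions in $h$, and $\sum_hF(\tilde\rho_h)$ is the relative entropy of the second with respect to the first.

We now use the isometry property of Sec. II twice. On the outer legs, $\chi_{A^-}\otimes\chi_{A^+}$ is the product of the two one-sided marginals of $\chi_A$. Moreover, the state of $\chi_A$ on the outer legs is a marginal of the state on $\partial^-\partial^+$ in Eq. (3). Data processing gives

$$
\sum_hF(\tilde\rho_h)\le I_R(e).
$$

*Removing the error.* The function $\varphi$ is continuous on $[0,\|Q\|]$, so it is uniformly within any $\delta>0$ of a Lipschitz function. For positive $\rho,\rho'$ it follows that

$$
|F(\rho)-F(\rho')|\le\delta(\mathrm{Tr}\rho+\mathrm{Tr}\rho')+C_\delta\|\rho-\rho'\|_1 .
$$

The remaining attempts do not increase the trace-norm error in (A2). The histories with $A(h)=A$ thus contribute at most $w_A(I_R(e)+o(1))$ to Eq. (A1), uniformly in $A$.

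Taking the trace in (A2) gives $\Pr[A(h)=A]=w_A(1+O(\sqrt\gamma))$. These events partition the event that both legs of $f_0$ are free, whose probability is $q_t^2+O(\gamma)$ by Lemma III.3. So $\sum_Aw_A=q_t^2+o(1)$, and Eq. (A1) follows. ∎

## Appendix B: Proofs of Lemma IV.2 and Theorems IV.1, IV.3

We repeatedly use the following elementary fact.

> **(L)** Let $\mathcal L$ be a positive linear map. Suppose that on density matrices $\mathrm{Tr}\,\mathcal L(X)$ is positive and varies by a factor of at most $c$. Then $X\mapsto\mathcal L(X)/\mathrm{Tr}\,\mathcal L(X)$ is $2c$-Lipschitz in trace norm. It sends a mixture of inputs to a mixture of the corresponding outputs.

Contracting $k$ unmeasured tensors into an environment is such a map, with $c=\kappa^k$. So is passing from $\Gamma_B$ to $\rho_B$, with $k=|B|$.

**The measurement.** For each number of legs, fix a basis $O_1,\dots,O_r$ of the Hermitian operators on them, with $\|O_j\|\le1$. The operators

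$$
N^{j,\pm}=\frac{N\pm O_j/2}{2r}
$$

are positive definite and sum to $N$. So the operators $E^{j,\pm}=TN^{-1}N^{j,\pm}N^{-1}T^\dagger$ form a POVM on the range of $T$. An outcome replaces $T$ by $\sqrt{E^{j,\pm}}\,T$, and hence $N$ by $N^{j,\pm}$.

### 1. Proof of Lemma IV.2

Except with probability $Cn/M$, the lift $B$ does not overlap itself and avoids the first $n$ layers. Condition on such a $B$. Then $\sigma$ is uniform among the covers that contain its edges.

Let $W$ be the contraction of the operators $N_v$, $v\in B$, along the edges of $B$. Rescale it by a power of $D$ so that $1\le W\le\kappa^{|B|}$.

*Step 1: pinning.* Let $\tilde\Gamma_t$ be the unnormalized environment of $B$ after $t$ layers have been measured, and let $Z_t=\mathrm{Tr}\,W\tilde\Gamma_t$. The outcomes have probability $Z_t/Z_0$. Summing over the outcome at a site restores its tensor. Thus, for fixed $\sigma$, the operators $\omega_t=\tilde\Gamma_t/Z_t$ form a martingale, and this remains true if the sites are measured one by one.

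We have $\kappa^{-|B|}\le\mathrm{Tr}\,\omega_t\le1$. Orthogonality of the increments gives

$$
\mathbb E\|\omega_{\theta+1}-\omega_\theta\|_2^2\le1/n. \tag{B1}
$$

Fix a boundary leg $\ell$ of $B$, at a vertex over $b\in V$, and let $w=(b,\theta+1)$. Let $\omega'$ be the value of the martingale after measuring the first $\theta$ layers and $w$ alone. It is a conditional mean of $\omega_{\theta+1}$, so $\mathbb E\|\omega'-\omega_\theta\|_2\le n^{-1/2}$.

Let $\Xi$ be the joint environment of $B$ and $w$ after $\theta$ layers. It is a density matrix on the boundary legs of $B$ and all the legs of $w$. Write

$$
\Xi[X]=\mathrm{Tr}_w(\Xi X),\qquad z(X)=\mathrm{Tr}\,W\Xi[X].
$$

Then $\omega_\theta=\Xi[N_w]/z(N_w)$. The outcome $(j,\pm)$ has probability $z(N_w^{j,\pm})/z(N_w)$, and it gives $\omega'=\Xi[N_w^{j,\pm}]/z(N_w^{j,\pm})$. Averaging over this one outcome,

$$
\mathbb E_{j,\pm}\|\omega'-\omega_\theta\|_2=\frac1{2r\,z(N_w)}\sum_j\big\|\Xi[O_j]-z(O_j)\,\omega_\theta\big\|_2 .
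$$

The $O_j$ form a basis, and $z(N_w)\le\kappa^{|B|+1}$. So, up to a constant, the left side bounds the distance from $\Xi$ to the product $\omega_\theta\otimes\mathrm{Tr}_B(W\Xi)$. A state that is close to a product is close to the product of its own marginals. With $x$ denoting the outcomes in the first $\theta$ layers, we obtain

$$
\delta(\sigma,x):=\|\Xi-\Xi_B\otimes\Xi_w\|_1,\qquad \mathbb E\,\delta(\sigma,x)\le Cn^{-1/2}. \tag{B2}
$$

*Step 2: exchanging two legs.* Let $\ell'$ be the leg of $w$ that lies over the same leg of $b$ as $\ell$. Let $\sigma'$ be the cover obtained by exchanging the partners of $\ell$ and $\ell'$. The map $\sigma\mapsto\sigma'$ is an involution on the covers that contain $B$.

For fixed $x$, the exchange conjugates the unnormalized joint environment by the swap of $\ell$ and $\ell'$, and so preserves its trace. Since $1\le W\otimes N_w\le\kappa^{|B|+1}$, each of $Z_\theta$ and $Z_0$ changes by a factor of at most $\kappa^{|B|+1}$. Therefore

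$$
\Pr(x\,|\,\sigma)\le\kappa^{2|B|+2}\Pr(x\,|\,\sigma').
$$

With Eq. (B2), this gives $\mathbb E\,\delta(\sigma',x)\le Cn^{-1/2}$.

The quantity $\delta(\sigma',x)$ measures how far the same operator $\Xi$ is from factorizing across a new cut. In this cut, $\ell$ is on the side of $w$ and $\ell'$ is on the side of $B$. Tracing out all legs of $w$ gives

$$
\|\Xi_B-\Xi_\ell\otimes\Xi_{B\setminus\ell}\|_1\le\delta(\sigma',x).
$$

Also, $\Gamma_B\propto\Xi[N_w]$, so (L) gives $\|\Gamma_B-\Xi_B\|_1\le2\kappa\,\delta(\sigma,x)$.

Hence, in expectation, $\Gamma_B$ is within $Cn^{-1/2}$ of the product of its marginal on $\ell$ and its marginal on the other legs. This holds for every $\ell$. Splitting off the legs one at a time proves the first claim, because $n^{-1/2}+n/M=O(M^{-1/3})$.

For the second claim, use $\omega_0=\mathbb E_x\omega_\theta$. The unmeasured environment is a mixture of the measured ones, with weights at most $\kappa^{|B|}\Pr(x\,|\,\sigma)$. Replacing each by the product of its marginals gives the bound. ∎

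### 2. Proof of Theorem IV.1

Let $\mu_\ell$ be the single-leg marginals of $\Gamma_B$ after the measurement, and let $d_B=\|\Gamma_B-\bigotimes_\ell\mu_\ell\|_1$. For $v\in B$, the environment $\Gamma_{\{v\}}$ is obtained by contracting the other tensors of $B$ into $\Gamma_B$.

Apply this contraction to $\bigotimes_\ell\mu_\ell$ instead. Because $B$ is a tree, the result is a product. Its factor on a boundary leg $\ell$ of $v$ is $\mu_\ell$. Its factors on the other legs are the messages computed from the $\mu_\ell$ by Eq. (1). By (L), this product is within $Cd_B$ of $\Gamma_{\{v\}}$.

It follows that the message of $m$ entering through each boundary leg $\ell$ is within $Cd_B$ of $\mu_\ell$. So $\Gamma_B$ is within $Cd_B$ of the product of the incoming messages, and (L) gives

$$
\|\rho_B-\rho_B^{\rm BP}(m)\|_1\le Cd_B .
$$

Now take $B$ to be the edge $(u,v)$. The same argument shows that $m_{u\to v}$ is within $Cd_B$ of $\mathsf B_{u\to v}(\mu)$, and hence within $Cd_B$ of $\mathsf B_{u\to v}(m)$. Lemma IV.2 completes the proof. ∎

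### 3. Proof of Theorem IV.3

Let $A$ be a random lift of a vertex or of an edge. Let $B$ be the lift of the patch of radius $R$ around it.

If $\Gamma_B$ were a product, $\Gamma_A$ would be a product of messages that have undergone $R$ updates. It would then be within $2\Delta\eta_R$ of $\bigotimes m^*$. By (L), the same bound holds if $\Gamma_B$ is a mixture of products. Lemma IV.2 and (L) therefore give

$$
\mathbb E\Big\|\Gamma_A-\bigotimes m^*\Big\|_1\le2\Delta\eta_R+C_RM^{-1/3}. \tag{B3}
$$

One more application of (L) proves the bound on the RDMs.

For the free energy, we interpolate to a network that factorizes over edges. Define

$$
N_a^0=\frac{Z_a}{\prod_{\text{legs }e\text{ of }a}Z_e}\bigotimes_b(m^*_{a\to b})^T,\qquad N_a^\alpha=(1-\alpha)N_a^0+\alpha N_a .
$$

Let $Z(\alpha)$ be the contraction of these operators on $G_\sigma$. Then $Z(0)=Z_{\rm B}^M$ and $Z(1)=\langle\psi_\sigma|\psi_\sigma\rangle$.

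By Eq. (1), each message of $m^*$ has condition number at most $\kappa$. So each $N_a^\alpha$ has condition number at most $\kappa^\Delta$, and it comes from an injective tensor. All the $N_a^\alpha$ have the same expectation $Z_a$ in the state $\bigotimes_cm^*_{c\to a}$.

Next we check that the interpolation does not increase $\eta_R$. For an oriented edge, let $\mathcal K_j$ be the convex hull of all outputs of $j$ original updates. This set contains the message of $m^*$, and it lies within $\eta_j$ of it.

By multilinearity, the original update maps inputs in the sets $\mathcal K_j$ into $\mathcal K_{j+1}$. The update for $N^\alpha$ returns a convex combination of the original output and the message of $m^*$. It therefore has the same property, and by induction its outputs after $R$ updates lie in $\mathcal K_R$. So Eq. (B3) holds uniformly in $\alpha$.

Finally,

$$
\frac{d}{d\alpha}\ln Z(\alpha)=\sum_{v\in G_\sigma}\frac{\mathrm{Tr}\,\Gamma^\alpha_{\{v\}}(N_v-N_v^0)}{\mathrm{Tr}\,\Gamma^\alpha_{\{v\}}N_v^\alpha}.
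$$

Each numerator vanishes when $\Gamma^\alpha_{\{v\}}=\bigotimes m^*$. The eigenvalues of $N_a^\alpha$ lie between $\kappa^{-\Delta}Z_a$ and $\kappa^\Delta Z_a$. So each term is at most $\kappa^{2\Delta}\|\Gamma^\alpha_{\{v\}}-\bigotimes m^*\|_1$ in absolute value. Applying Eq. (B3) and integrating over $\alpha\in[0,1]$ proves the second bound. ∎
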